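# Unshuffling Partial Rankings for Efficient Learning of Mallows Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of Mallows models are a standard description of rankings drawn from a heterogeneous population. Algorithms that provably recover arbitrary central rankings are known, but they run in polynomial time only when the number of components is fixed. To the best of our knowledge, it has remained open whether this restriction can be removed, even for equally weighted components with a common, known dispersion.

We show that it can. For every fixed common dispersion, we recover all centers exactly and all weights to accuracy $\varepsilon$, in time polynomial in the number of items, the inverse of the smallest weight, and $1/\varepsilon$. The centers need not be separated, and the sample size is logarithmic in the number of items. We start from the discovery of Huang, Kapoor, and Guestrin that partial rankings are the observations that respect riffle independent factorizations. We apply such observations to the *hidden center* of a sample. The main step is to show that the interleaving factor of a Mallows model can be undone at a cost that is independent of the number of items.

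## 1. Learning Mixtures of Rankings: Three Obstacles

Suppose that a population consists of $k$ groups, each with its own ranking of $n$ items, and that every respondent reports a noisy copy of his or her group's ranking. We would like to recover the $k$ rankings and the sizes of the groups. The usual noise model is that of Mallows (1957), and the usual fitting procedure is EM (Busse, Orbanz, & Buhmann, 2007; Lu & Boutilier, 2011). Methods with guarantees for arbitrary centers exist (Liu & Moitra, 2018; Mao & Wu, 2022), but their bounds are at least exponential in $k$.

Three obstacles arise when $k$ grows. The first is *overlap*. If two centers differ in a few adjacent swaps, no sample can be reliably assigned to either one, so clustering fails. The second is *marginalization*. A Mallows model restricted to a subset of the items is generally not a Mallows model, so we cannot simply solve smaller instances first. The third is *entanglement*. Noise on bit strings acts on each coordinate separately and can be inverted one coordinate at a time, whereas Mallows noise couples all positions of a ranking.

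Huang, Kapoor, and Guestrin (2012) studied inference in a single, known model. They showed that a partial ranking can be absorbed factor by factor into any riffle independent model, while a pairwise comparison cannot. This suggests what to ask about an unknown center: which items occupy its first $p$ places? Only one factor of the Mallows model, an interleaving, disturbs the answer. Inverting that factor removes the second and third obstacles, and techniques from population recovery then remove the first.

Our contributions are the following.

- We prove that the interleaving factor of a Mallows model has an inverse whose $\ell_1$ norm is bounded independently of the sizes of both interleaved sets (Theorem 4).
- We use this inverse to condition the hidden center of a sample on partial ranking observations (Proposition 7).
- For a common dispersion $q$ and weights at least $\alpha$, we learn the mixture in time $n^{O(1)}(\alpha\varepsilon)^{-C}$, where $C$ depends only on $q$ (Theorem 12). For equal weights, this is polynomial in $n$, $k$ and $1/\varepsilon$.
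- We extend the result to truncated lists and to an unknown common dispersion.

## 2. Riffled Independence for Mallows Models

We regard a ranking $\sigma$ as a list, so that $\sigma(i)$ is the item in position $i$. A permutation $v\in S_n$ rearranges positions by $(\sigma v)(i)=\sigma(v(i))$. The Kendall distance $d$ counts the pairs of items that two rankings order differently. Thus $d(\sigma,\sigma v)=\operatorname{inv}(v)$, the number of inversions of $v$.

**Definition 1** (Mallows mixture). Fix $0<q<1$, and put $[j]_q=1+q+\dots+q^{j-1}$ and $Z_n=[1]_q\cdots[n]_q$. The *Mallows model* with center $\pi$ and dispersion $q$ is
$$M_\pi(\sigma)=q^{d(\pi,\sigma)}/Z_n .$$
For a measure $\nu$ on rankings, write $M_\nu=\sum_\pi\nu(\pi)M_\pi$.

Our task is to recover a probability distribution $\mu$ from independent samples of $M_\mu$. We are given a lower bound $\alpha$ on the nonzero weights of $\mu$, so there are at most $1/\alpha$ centers. Until Section 5.2, $q$ is known. Running times count arithmetic operations and biased coin tosses.

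Write $\operatorname{top}_p(\sigma)$ for the unordered set of the first $p$ items of $\sigma$. The event $\operatorname{top}_p(\sigma)=A$ is the partial ranking $A|A^c$. We call $p$ a *cut*.

### 2.1 Factoring at a Cut

We treat signed measures as formal linear combinations of rankings, on which the group algebra $\mathbb R[S_n]$ acts from the right. The norm $\|\cdot\|$ is the sum of the absolute values of the coefficients, and it is submultiplicative. For $a\in\mathbb R[S_p]$ and $b\in\mathbb R[S_m]$, the element $a\otimes b$ acts by $a$ on the first $p$ positions and by $b$ on the next $m$. Put
$$T_n=\sum_{v\in S_n}q^{\operatorname{inv}(v)}v,\qquad T_0=1,$$
so that $M_\pi=\pi T_n/Z_n$.

Let $\gamma=(\gamma_1,\dots,\gamma_l)$ divide the positions into consecutive blocks, and put $T_\gamma=T_{\gamma_1}\otimes\dots\otimes T_{\gamma_l}$. Every permutation is uniquely a product $xu$, where $x$ is increasing on each block and $u$ preserves each block. The inversion numbers of $x$ and $u$ add. Let $X_\gamma=\sum_x q^{\operatorname{inv}(x)}x$ and $X_\gamma^*=\sum_x q^{\operatorname{inv}(x)}x^{-1}$, with both sums over the blockwise increasing $x$. Then
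$$T_n=X_\gamma T_\gamma=T_\gamma X_\gamma^*, \tag{2.1}$$
where the second equality follows from the first by inverting every permutation.

For two blocks of sizes $p$ and $m=n-p$, Equation 2.1 reads
$$M_\pi=M_\pi^{(p)}I_p,\qquad M^{(p)}_\pi=\frac{\pi\,(T_p\otimes T_m)}{Z_pZ_m},\qquad I_p=\frac{Z_pZ_m}{Z_n}X^*_{(p,m)}. \tag{2.2}$$
This is the riffled independence of $\operatorname{top}_p(\pi)$ and its complement. The two sets are ranked by independent Mallows models and then interleaved according to the probability distribution $I_p$. Two features matter to us. The factor $I_p$ does not depend on $\pi$, and every ranking in the support of $M^{(p)}_\pi$ has the same top-$p$ set as $\pi$.

### 2.2 Weighted Samples

The inverse of $I_p$ has negative coefficients, so we allow samples to carry signs.

**Definition 2** (Weighted sample). A *weighted sample* of a signed measure $\lambda$, with *bound* $W$, is a random pair $(z,\sigma)$ such that $|z|\le W$ and $\mathbb E[z f(\sigma)]=\sum_\tau\lambda(\tau)f(\tau)$ for all $f$. A *sampler* for $a\in\mathbb R[S_n]$ is a procedure that generates a weighted sample of $a$ in time $n^{O(1)}$.

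Independent draws $(z,u)$ and $(z',v)$ for $a$ and $b$ give a draw $(zz',uv)$ for $ab$, and likewise for $a\otimes b$. To sample a sum of terms with bounds $W_i$, put $W=\sum_iW_i$, choose term $i$ with probability $W_i/W$, and multiply its weight by $W/W_i$. Hence bounds multiply under products and add under sums.

We can sample $X^*_\gamma$ with bound $\|X^*_\gamma\|$ by drawing a Mallows permutation, sorting it within blocks, and inverting it.

**Example 3.** *Take two items and $q=1/2$, and let $s$ be the swap. Then $I_1=(2+s)/3$, whose inverse is $2-s$. If the center is Tea|Coffee, a sample equals Tea|Coffee with probability $2/3$. Count each sample with weight $2$ and its reversal with weight $-1$. The expected count is then $1$ for Tea|Coffee and $0$ for Coffee|Tea.*

## 3. Unshuffling

We now show that the correction in Example 3 is possible at every cut of a list of any length, at bounded cost. Define
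$$\Gamma_0=\prod_{i\ge1}\frac1{1-q^i},\qquad \Gamma=\Gamma_0\left(1+\sum_{h\ge2}(h-1)\,q^{\binom h2}\Big(\frac4{(1-q)^2}\Big)^{h}\right).$$
Both are finite, and $\ln\Gamma=O\big((1-q)^{-1}\ln^2\frac2{1-q}\big)$ (see Appendix A.4).

**Theorem 4** (Unshuffling). *For all $1\le p\le n$, the interleaving distribution $I_p$ has an inverse $U_p\in\mathbb R[S_n]$, and $U_p$ has a sampler with bound $\Gamma$. In particular, $\|U_p\|\le\Gamma$.*

The proof expands $T_n^{-1}$ over all types of partial rankings. Let $\Delta_h$ be the reversal of $h$ positions multiplied by the scalar $q^{\binom h2}$.

**Lemma 5.** *Every $T_h$ is invertible, and $T_h^{-1}$ has a sampler with bound $(4/(1-q))^h$.*

**Lemma 6.** *Put $B_h=T_h^{-1}\Delta_h$. Then*
$$T_n^{-1}=\sum_{\gamma}(-1)^{n-l}\,B_{\gamma_1}\otimes\dots\otimes B_{\gamma_l}, \tag{3.1}$$
*where $\gamma=(\gamma_1,\dots,\gamma_l)$ ranges over all sequences of positive integers with sum $n$.*

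Both lemmas are proved in Appendix A.1. The bound in Lemma 5 is exponential, but it will only be needed for the one block that straddles the cut. There it is outweighed by the factor $q^{\binom h2}$.

*Proof (of Theorem 4).* For $p=n$, take $U_p=1$. Otherwise put $m=n-p$. By Equations 2.1 and 2.2,
$$U_p=\frac{Z_n}{Z_pZ_m}\,T_n^{-1}(T_p\otimes T_m).$$

Group the terms of Equation 3.1 as follows. Either a block ends at position $p$, or one block has $i\ge1$ positions before the cut and $j\ge1$ positions after it. The remaining blocks on each side are unconstrained, so Equation 3.1 applies to each side separately and gives
$$T_n^{-1}=T_p^{-1}\otimes T_m^{-1}+\sum_{i=1}^p\sum_{j=1}^m(-1)^{i+j-1}\,T_{p-i}^{-1}\otimes B_{i+j}\otimes T_{m-j}^{-1}.$$
Write $1_i$ for the identity of $S_i$, and put
$$V_i=(T_{p-i}^{-1}\otimes1_i)\,T_p,\qquad V'_j=(1_j\otimes T_{m-j}^{-1})\,T_m.$$
Multiplying on the right by $T_p\otimes T_m$, we obtain
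$$U_p=\frac{Z_n}{Z_pZ_m}\left(1+\sum_{i=1}^p\sum_{j=1}^m(-1)^{i+j-1}\,(1_{p-i}\otimes B_{i+j}\otimes1_{m-j})\,(V_i\otimes V'_j)\right). \tag{3.2}$$

By Equation 2.1, $V_i=X^*_{(p-i,1,\dots,1)}$. It therefore has nonnegative coefficients and a sampler with bound $Z_p/Z_{p-i}\le(1-q)^{-i}$. Similarly, $V'_j$ has a sampler with bound $(1-q)^{-j}$. By Lemma 5, a term with $i+j=h$ has a sampler with bound $q^{\binom h2}(4/(1-q)^2)^h$, and there are at most $h-1$ such terms. Finally,
$$\frac{Z_n}{Z_pZ_m}=\prod_{i=1}^p\frac{1-q^{m+i}}{1-q^i}\le\Gamma_0.$$
Adding the bounds proves the theorem. □

### 3.1 Conditioning the Hidden Center

By Equation 2.2, $M_\pi U_p=M_\pi^{(p)}$ for every $\pi$ simultaneously. After unshuffling, an observation of the top-$p$ set of the sample therefore acts, in expectation, as the same observation of its center.

**Proposition 7.** *Let $\nu$ be a measure on rankings. From one weighted sample of $M_\nu$ with bound $W$, and without knowing $\nu$, we can generate in time $n^{O(1)}$ a weighted sample with bound $\Gamma W$ of either of the following.*

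I. *(Conditioning) The mixture $M_{\nu'}$, where $\nu'(\pi)=f(\operatorname{top}_p(\pi))\,\nu(\pi)$ and $f$ is a given efficiently computable $\{0,1\}$-valued function.*

II. *(Marginalization) The mixture $M_{\nu_A}$ on rankings of a given $p$-element set $A$, where $\nu_A(\rho)$ is the total $\nu$-weight of the rankings that begin with the list $\rho$.*

*Proof.* Multiplying by a draw for $U_p$ gives a weighted sample $(z,\sigma)$ of $\sum_\pi\nu(\pi)M_\pi^{(p)}$ with bound $\Gamma W$.

For I, multiply $z$ by $f(\operatorname{top}_p(\sigma))$. This factor equals $f(\operatorname{top}_p(\pi))$ throughout the support of $M_\pi^{(p)}$, so we obtain a weighted sample of $\sum_\pi\nu'(\pi)M^{(p)}_\pi$. Now apply a random interleaving drawn from $I_p$.

For II, keep the first $p$ entries of $\sigma$ if $\operatorname{top}_p(\sigma)=A$, and otherwise return any ranking of $A$ with weight zero. Under $M_\pi^{(p)}$, the first $p$ entries follow the Mallows model centered at the first $p$ entries of $\pi$. □

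The output of operation I is again a weighted sample of a Mallows mixture, so the operation can be repeated. Conditioning at $j$ cuts costs a factor $\Gamma^j$.

## 4. Isolating One Center

Suppose for now that we have a list $\mathcal L$ containing all the centers, and that we want the weight of a particular $\pi\in\mathcal L$. For any ranking $\pi'$, let
$$F(\pi')=\{p:\operatorname{top}_p(\pi')\ne\operatorname{top}_p(\pi)\}.$$
This set is empty exactly when $\pi'=\pi$. Also $|F(\pi')|\le d(\pi,\pi')$, because an adjacent swap changes only one top set.

Conditioning at every cut would isolate $\pi$, but at exponential cost. We instead follow the strategy that Lovett and Zhang (2015) and De, Saks, and Tang (2016) developed for bit strings. Distant candidates are removed by a likelihood test, and nearby candidates are cancelled by approximate inclusion-exclusion. The next two lemmas supply these ingredients and are proved in the Appendix.

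**Lemma 8.** *Let $c=(1-q)(1-\sqrt q)^3/4$. For all rankings $\pi,\pi'$ of the same items,*
$$\sum_\sigma\sqrt{M_\pi(\sigma)M_{\pi'}(\sigma)}\le e^{-c\,d(\pi,\pi')}.$$

**Lemma 9.** *Let $s\ge1$ and $L\ge2$ be integers, put $\Lambda=1+\lceil L\ln(eL)\rceil$, and assume $\Lambda\le L^2$. Set $r=sL^2$ and $D=s\Lambda$. There is an explicit polynomial $P(x)=\sum_{j=0}^Da_j\binom xj$ such that*
$$P(0)=1,\qquad |P(x)|\le2e^{-s}\quad(x=1,\dots,r),\qquad \sum_{j=0}^D|a_j|\binom rj\le(2eL)^D.$$

From here on, $C$ denotes a quantity of order $O((1-q)^{-6})$ that may change between statements.

**Proposition 10** (Isolation). *Let $\mathcal L$ be a list of at most $k$ rankings of $n$ items, let $\pi\in\mathcal L$, and let $0<\eta\le1/2$. There is a randomized statistic $Y(\sigma)$, bounded in absolute value by $(k/\eta)^C$ and computable in time $n^{O(1)}(k/\eta)^C$, such that*
$$\Big|\,\mathbb E_{\sigma\sim M_{\pi'}}Y(\sigma)-\mathbf 1[\pi'=\pi]\,\Big|\le\eta\qquad\text{for every }\pi'\in\mathcal L.$$

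*Proof.* Let $L\ge2$ be the least integer for which
$$\Lambda\ln(2eL)+1\le cL^2. \tag{4.1}$$
Since $c<1$, this implies $\Lambda\le L^2$. Put $s=\lceil\ln(2k/\eta)\rceil$, and take $r$, $D$ and $P$ from Lemma 9. Call $\pi'\in\mathcal L$ *near* if $|F(\pi')|\le r$, and *far* otherwise.

*The test.* Let $E$ be the set of rankings that are strictly closer to $\pi$ than to every far candidate. Since $\min(a,b)\le\sqrt{ab}$, Lemma 8 and a union bound give
$$M_\pi(E)\ge1-ke^{-cr},\qquad M_{\pi'}(E)\le e^{-cr}\quad\text{for far }\pi'. \tag{4.2}$$

*The cancellation.* Let $\mathcal D$ consist of the sets $S$ with $|S|\le D$ that are contained in $F(\pi')$ for some near $\pi'$. Define
$$Q(\pi')=\sum_{S\in\mathcal D}a_{|S|}\,\mathbf 1[S\subseteq F(\pi')].$$
If $\pi'$ is near, then $Q(\pi')=P(|F(\pi')|)$. For every $\pi'$,
$$|Q(\pi')|\le\sum_{S\in\mathcal D}|a_{|S|}|\le k(2eL)^D. \tag{4.3}$$

*The statistic.* For each $S\in\mathcal D$, start from $(1,\sigma)$ and apply operation I of Proposition 7 at every $p\in S$, with $f(A)=\mathbf 1[A\ne\operatorname{top}_p(\pi)]$. Call the result $(z_S,\sigma_S)$, and put
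$$Y(\sigma)=\sum_{S\in\mathcal D}a_{|S|}\,z_S\,\mathbf 1[\sigma_S\in E].$$
If $\sigma\sim M_{\pi'}$, then $(z_S,\sigma_S)$ is a weighted sample of $\mathbf 1[S\subseteq F(\pi')]\,M_{\pi'}$. Hence
$$\mathbb E\,Y(\sigma)=Q(\pi')\,M_{\pi'}(E).$$
There are three cases.

- If $\pi'=\pi$, then $Q(\pi')=1$. Equation 4.1 gives $cr\ge s$, so the expectation lies between $1-ke^{-s}\ge1-\eta$ and $1$.
- If $\pi'\ne\pi$ is near, the absolute value of the expectation is at most $2e^{-s}\le\eta$.
- If $\pi'$ is far, Equations 4.1–4.3 bound the absolute value by $k(2eL)^{s\Lambda}e^{-csL^2}\le ke^{-s}\le\eta$.

Finally, $|Y|\le k(2eL\Gamma)^D$ and $|\mathcal D|\le k(er/D)^D\le k(eL)^D$. Both are at most $(k/\eta)^{O(\Lambda\ln(2eL\Gamma))}$. Appendix A.4 shows that this exponent is $O((1-q)^{-6})$. □

One consequence is a polynomial identifiability bound that needs no assumption on the weights.

**Corollary 11.** *Let $\mu$ and $\mu'$ be distributions with at most $k$ centers each. If $|\mu(\pi)-\mu'(\pi)|\ge\varepsilon$ for some $\pi$, where $\varepsilon\le1/2$, then $M_\mu$ and $M_{\mu'}$ have total variation distance at least $(\varepsilon/k)^C$.*

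*Proof.* Apply Proposition 10 to the union of the two supports, with $\eta=\varepsilon/4$. The expectations of $Y$ under the two mixtures differ by at least $\varepsilon/2$. They also differ by at most $2\sup|Y|$ times the total variation distance. □

## 5. Model Estimation

It remains to find the list of candidates. We build it one position at a time, using marginalization to turn each stage into an instance of the problem just solved. Let $\mu_p$ be the distribution of the list formed by the first $p$ entries of a center drawn from $\mu$. Its nonzero weights are also at least $\alpha$.

---

**LEARNMIXTURE** (samples $\sigma^{(1)},\dots,\sigma^{(N)}$; parameters $q,\alpha,\varepsilon$)

Set $\eta=\alpha\varepsilon/4$, and let $\mathcal K_0$ contain only the empty list.

For $p=1,\dots,n$:

1. Form all *candidates* by appending one new item to a list in $\mathcal K_{p-1}$.
2. For each candidate $\pi$, with item set $A$:
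   - Let $\mathcal L$ consist of the candidates with item set $A$. Construct the statistic $Y$ of Proposition 10 for $(\mathcal L,\pi,\eta)$.
   - Marginalize each $(1,\sigma^{(i)})$ to $A$ by Proposition 7, obtaining $(z_i,\rho_i)$.
   - Set $\hat\mu_p(\pi)=\frac1N\sum_i z_iY(\rho_i)$.
3. Let $\mathcal K_p=\{\pi:\hat\mu_p(\pi)\ge\alpha/2\}$. Report failure if $|\mathcal K_p|>1/\alpha$.

Return $\mathcal K_n$ with the weights $\hat\mu_n$.

---

**Algorithm 1**: Recovering the centers and weights of a Mallows mixture. All stages use the same samples.

**Theorem 12** (Main theorem). *Let $0<q<1$, and let $\mu$ be a distribution on rankings of $n$ items whose nonzero weights are at least $\alpha$. For $\varepsilon,\delta\in(0,1/2]$, Algorithm 1 uses*
$$N=(\alpha\varepsilon)^{-C}\ln(n/\delta)$$
*samples of $M_\mu$ and runs in time $n^{O(1)}(\alpha\varepsilon)^{-C}\ln(1/\delta)$, where $C=O((1-q)^{-6})$. With probability at least $1-\delta$, it returns exactly the support of $\mu$ and estimates every weight to within $\varepsilon$.*

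*Proof.* Suppose that $\mathcal K_{p-1}$ is the support of $\mu_{p-1}$. Each of its lists has at most one extension with item set $A$, so $|\mathcal L|\le1/\alpha$. Moreover, $\mathcal L$ contains the support of $\mu_A$, a nonnegative measure of mass at most one with $\mu_A(\pi)=\mu_p(\pi)$. Propositions 7 and 10 therefore give
$$\big|\,\mathbb E[z_iY(\rho_i)]-\mu_p(\pi)\,\big|\le\eta,\qquad |z_iY(\rho_i)|\le\Gamma(\alpha\eta)^{-C}.$$

Consider the estimates that would be computed if every stage received the correct input. There are at most $n^2/\alpha$ of them, and their definitions do not depend on the data. By Hoeffding's inequality and a union bound, the stated sample size puts all of them within $2\eta$ of their targets with probability at least $1-\delta$.

On this event, since $2\eta\le\alpha/4$, the threshold $\alpha/2$ separates zero weights from positive ones. By induction on $p$, every stage receives the correct input, and $\mathcal K_n$ is the support of $\mu$. The error in each weight is at most $2\eta\le\varepsilon$. The algorithm evaluates at most $Nn^2/\alpha$ statistics, which gives the running time. □

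### 5.1 Partially Ranked Data

Respondents often report only their first few choices. To learn the beginning of each center, we need only a few positions beyond that beginning, and the excess does not depend on $n$.

**Theorem 13.** *For fixed $q$, there is an integer $u=O\big(\sqrt{\ln(1/(\alpha\varepsilon))}\big)$ with the following property. From only the first $p+u$ entries of each sample, one can recover the support of $\mu_p$ and its weights to within $\varepsilon$, with the sample size, running time and success probability of Theorem 12.*

*Proof.* Run the first $p$ stages of Algorithm 1. Stage $p'$ reads the data only when it marginalizes, since $Y$ operates on the resulting list of length $p'$.

In that marginalization, omit from Equation 3.2 the terms with $j>u$. Each retained term first rearranges positions among the first $p'+u$ and then rearranges the two sides of the cut separately. The first $p'$ entries of the result therefore depend only on observed entries.

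The omitted terms have total norm at most
$$\Gamma_0\sum_{h>u}h\,q^{\binom h2}\big(4/(1-q)^2\big)^h,$$
which is at most $q^{u^2/4}$ once $u$ exceeds a constant depending on $q$. The additional bias is at most this quantity times $\sup|Y|$. A value of $u$ of the stated order makes it at most $\eta$. All errors are then at most $3\eta$, which is less than both $\alpha/2$ and $\varepsilon$, and the previous proof applies. □

### 5.2 Unknown Dispersion

If $q$ is unknown, the parameters need not be identifiable. For two items, for instance, the data determine only one number. We can still learn the distribution.

**Corollary 14.** *Fix $\bar q<1$, and suppose only that the common dispersion lies in $(0,\bar q]$. In time polynomial in $n$, $1/\alpha$ and $1/\varepsilon$, one can find a Mallows mixture that is within total variation distance $\varepsilon$ of $M_\mu$ with probability at least $9/10$.*

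*Proof.* Let $q_1<q_2\le\bar q$. A model with dispersion $q_1$ is pointwise at most $Z_n(q_2)/Z_n(q_1)$ times the model with the same center and dispersion $q_2$. Their total variation distance is thus at most
$$\ln\frac{Z_n(q_2)}{Z_n(q_1)}\le\frac{n(q_2-q_1)}{(1-\bar q)^2}.$$

Let $N$ suffice in Theorem 12 for all dispersions up to $\bar q$, with accuracy $\alpha\varepsilon$ and $\delta=1/100$. Run Algorithm 1 for every dispersion on a grid in $(0,\bar q]$ of spacing $(1-\bar q)^2\min\{\varepsilon,1/(100N)\}/n$, and normalize the returned weights. At a grid point adjacent to $q$, the law of the whole dataset is within $1/100$ of the law that the algorithm assumes. With probability at least $0.98$, one output is therefore within $O(\varepsilon)$ of the true distribution.

Now apply the Scheffé tournament (Devroye & Lugosi, 2001). Given $H$ distributions that can be sampled and evaluated, one of which is within $\xi$ of the source, it selects one within $O(\xi)$ with probability $0.99$. It uses $O(\xi^{-2}\ln(2H))$ fresh samples and polynomially many operations. Rescaling $\varepsilon$ completes the proof. □

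### 5.3 The Exponent Must Depend on the Dispersion

The following parity construction, of the kind used by Liu and Moitra (2018) and Mao and Wu (2022), shows that $C$ cannot be an absolute constant.

**Example 15.** *Divide a ranking of $2h$ items into $h$ consecutive pairs. Let $\mu$ be uniform on the rankings obtained by swapping an even number of these pairs, and define $\mu'$ in the same way for an odd number. Each has $k=2^{h-1}$ centers.*

*For any $\sigma$, the sum of $q^{d(\pi,\sigma)}$ over all $2^h$ centers has the form $q^{b}(1+q)^h$, and the sum with signs given by parity is $\pm q^{b}(1-q)^h$. The two mixtures are therefore at total variation distance $((1-q)/(1+q))^h$. Distinguishing them requires $\Omega\big(k^{\log_2((1+q)/(1-q))}\big)$ samples.*

## 6. Related Work

### 6.1 Mixtures of Mallows Models

Awasthi, Blum, Sheffet, and Vijayaraghavan (2014) gave a polynomial time algorithm for two components. Chierichetti, Dasgupta, Kumar, and Lattanzi (2015) treated many components with a common dispersion. They established identifiability and gave efficient algorithms for well separated centers.

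The closest results are those of Liu and Moitra (2018) and Mao and Wu (2022). Liu and Moitra learn any constant number of components and allow the dispersions to differ. They also exploit a factorization, obtained by conditioning the observed ranking on a block structure. Their lower bounds on the dependence on $k$ use dispersions approaching one and do not conflict with Theorem 12. Mao and Wu work with a common dispersion, as we do, and obtain a sample size proportional to $\log n$ by simulating queries on groups of pairwise comparisons. In both papers, the degree of the polynomial bound grows with $k$. Theorem 12 keeps the logarithmic dependence on $n$ and makes the degree independent of $k$.

De, O'Donnell, and Servedio (2021) obtain running time $n^{O(\log k)}$ for several other noise models, including a Mallows variant based on Cayley distance. Their analysis uses invariance of the noise under conjugation, which the Kendall model lacks.

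### 6.2 Population Recovery

The analogous problem for bit strings was introduced by Dvir, Rao, Wigderson, and Yehudayoff (2012) and by Wigderson and Yehudayoff (2012). Growing a candidate list one coordinate at a time comes from that work. The test against distant candidates in Section 4 is due to Lovett and Zhang (2015). Its combination with a sum over subsets of nearby candidates is due to De et al. (2016), who obtained a polynomial time algorithm. Lemma 9 is a standard construction from approximate inclusion-exclusion (Kahn, Linial, & Samorodnitsky, 1996).

These recovery algorithms rely on the independence of the noise across coordinates. Theorem 4 and Proposition 7 provide the substitute for rankings.

### 6.3 Factorizations and Inverses

The use of partial rankings as the observations compatible with a riffle factorization comes from Huang et al. (2012). Equation 2.1 is the classical parabolic factorization of the symmetric group.

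Zagier (1992) computed the determinant of $T_n$, and his product formula controls the inverse of an interleaving in which one of the two sets is a single item. Lemmas 5 and 6 are versions of known inversion identities (Bożejko & Speicher, 1994; Meljanac & Svrtan, 1996), which we prove for completeness. Our addition is the grouping around one cut, which gives a bound uniform in the sizes of both sets. Simulating an inverse channel by signed sampling is familiar from quantum error mitigation (Temme, Bravyi, & Gambetta, 2017).

## 7. Future Directions

### 7.1 Unequal Dispersions

Unshuffling works because all components share the factor $I_p$. Our results do not cover components with different dispersions. It would be interesting to know whether such mixtures can be learned in total variation in time polynomial in $k$ when the dispersions are bounded away from one.

### 7.2 Small Weights and Large Noise

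Corollary 11 does not involve the smallest weight, but the running time of Algorithm 1 does, because its candidate list must cover every center. We do not know how to remove this dependence. The best exponent is also undetermined: it lies between order $\ln(1/(1-q))$ and order $(1-q)^{-6}$. Our constants are large, and we make no claim about practical performance.

## 8. Conclusion

In a Mallows model, the partial ranking formed by cutting the center in two is disturbed by a single interleaving. We have shown that this interleaving can be undone at a cost depending only on the dispersion. One can then condition and marginalize an unknown distribution of centers using only its noisy samples. As a result, for every fixed common dispersion, Mallows mixtures with arbitrary centers and any number of components can be learned in time polynomial in the number of items, the inverse of the smallest weight, and the inverse accuracy.

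## Appendix A. Proofs

### A.1 Proofs of Lemmas 5 and 6

We first show that, for $n\ge1$,
$$\sum_{j=0}^n(-1)^jX_{(j,n-j)}(\Delta_j\otimes1_{n-j})=0. \tag{A.1}$$
The $j$th product is the sum of $q^{\operatorname{inv}(v)}v$ over the permutations $v$ that decrease on the first $j$ positions and increase on the rest. Such a permutation decreases until it reaches the value $1$ and then increases. If $v(t)=1$, it occurs exactly for $j=t-1$ and $j=t$, so its contributions cancel.

We prove invertibility by induction, starting from $T_0=T_1=1$. Let $n\ge2$. For $0<j<n$, Equation 2.1 gives
$$X_{(j,n-j)}(\Delta_j\otimes1_{n-j})=T_n\,(B_j\otimes T_{n-j}^{-1}).$$
Equation A.1 therefore becomes
$$T_n\sum_{j=1}^{n-1}(-1)^{j-1}B_j\otimes T_{n-j}^{-1}=1+(-1)^n\Delta_n. \tag{A.2}$$
Since $\Delta_n^2=q^{n(n-1)}<1$, the right side is invertible. Hence $T_n$ is invertible, and
$$T_n^{-1}=\left(\sum_{j=1}^{n-1}(-1)^{j-1}(T_j^{-1}\Delta_j)\otimes T_{n-j}^{-1}\right)\frac{1-(-1)^n\Delta_n}{1-q^{n(n-1)}}.$$

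The last factor has two terms and norm $1/(1-q^{\binom n2})\le1/(1-q)$. This formula defines a recursive sampler with bound $b_n$, where
$$b_1=1,\qquad b_n=\frac1{1-q}\sum_{j=1}^{n-1}b_jb_{n-j}.$$
Thus $b_n(1-q)^{n-1}$ is the $(n-1)$st Catalan number, and $b_n\le(4/(1-q))^n$. Each call selects a single $j$, so an execution makes $2n-1$ calls in all. This proves Lemma 5.

Multiplying Equation A.2 on the left by $T_n^{-1}$ and rearranging gives
$$T_n^{-1}=\sum_{j=1}^{n}(-1)^{j-1}B_j\otimes T_{n-j}^{-1},$$
which also holds for $n=1$. Iterating this identity proves Lemma 6. □

### A.2 Proof of Lemma 8

Denote the left side by $\beta(\pi,\pi')$, and put $\theta=(1-\sqrt q)^3/4$. Since $q^\theta\le e^{-c}$, it suffices to prove $\beta(\pi,\pi')\le q^{\theta d(\pi,\pi')}$. We use induction on the number $n$ of items. The claim is an equality when $\pi=\pi'$, so assume that they differ.

For an item $a$, let $i_a$ and $j_a$ be the numbers of items preceding it in $\pi$ and $\pi'$. Let $e_a$ be the number of pairs containing $a$ on which the two rankings disagree. Under $M_\pi$, item $a$ comes first with probability $q^{i_a}/[n]_q$, and the remaining items then follow the Mallows model centered at $\pi$ with $a$ deleted. By the inductive hypothesis,
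$$\beta(\pi,\pi')\le\frac{q^{\theta d(\pi,\pi')}}{[n]_q}\sum_aq^{(i_a+j_a)/2}\,q^{-\theta e_a}.$$
Since $\sum_aq^{i_a}=\sum_aq^{j_a}=[n]_q$, it remains to show that
$$\sum_aq^{(i_a+j_a)/2}\big(q^{-\theta e_a}-1\big)\le\frac12\sum_a\big(q^{i_a/2}-q^{j_a/2}\big)^2. \tag{A.3}$$

Let $t$ be the length of the longest common prefix of $\pi$ and $\pi'$. The two distinct items $\pi(t+1)$ and $\pi'(t+1)$ together contribute at least $q^t(1-\sqrt q)^2$ to the right side.

Items in the common prefix contribute nothing to the left side. For any other item, put $x_a=(i_a-t)+(j_a-t)$. Then $e_a\le x_a$, because an item that disagrees with $a$ lies outside the prefix and precedes $a$ in one of the two rankings. As $4\theta\le1$, convexity gives $q^{-\theta x_a}-1\le4\theta q^{-x_a/4}$. Summing over the items outside the prefix and applying the Cauchy–Schwarz inequality, the left side is at most
$$4\theta q^t\sum_aq^{(i_a-t)/4}q^{(j_a-t)/4}\le\frac{4\theta q^t}{1-\sqrt q}=q^t(1-\sqrt q)^2.$$
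This proves Equation A.3. □

### A.3 Proof of Lemma 9

Let $t=s(\Lambda-1)$, let $\mathrm{Ch}_t$ be the Chebyshev polynomial of degree $t$, and define
$$P(x)=\prod_{i=1}^{s-1}\Big(1-\frac xi\Big)\cdot\frac{\mathrm{Ch}_t\big(\frac{r+s-2x}{r-s}\big)}{\mathrm{Ch}_t\big(\frac{r+s}{r-s}\big)}.$$
Its degree is at most $D$. It equals $1$ at zero and vanishes at $1,\dots,s-1$.

For an integer $x$ with $s\le x\le r$, the product has absolute value $\binom{x-1}{s-1}\le\binom rs\le(eL^2)^s$, and the numerator has absolute value at most one. The denominator satisfies
$$\mathrm{Ch}_t\Big(\frac{L^2+1}{L^2-1}\Big)\ge\frac12\Big(\frac{L+1}{L-1}\Big)^t\ge\frac12e^{2t/L}\ge\frac12(eL)^{2s}.$$
Hence $|P(x)|\le2e^{-s}$.

In particular, $|P|\le1$ on $\{0,\dots,r\}$. For $j\le D\le r$, the coefficient $a_j$ is the $j$th forward difference of $P$ at zero, so $|a_j|\le2^j$. Using $r/D=L^2/\Lambda\le L$, we conclude that
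$$\sum_{j\le D}|a_j|\binom rj\le2^D(er/D)^D\le(2eL)^D.\qquad\square$$

### A.4 The Size of the Exponent

Write $g=1-q$. Since $1-q^a\ge agq^a$,
$$\ln\Gamma_0=\sum_{a\ge1}\frac{q^a}{a(1-q^a)}\le\frac1g\sum_{a\ge1}\frac1{a^2}\le\frac2g.$$
The $h$th summand in the definition of $\Gamma$ is at most
$$2^{-h}\exp\big(h\ln(16/g^2)-gh(h-1)/2\big).$$
Maximizing the exponent over $h$ gives $\ln\Gamma=O(g^{-1}\ln^2(2/g))$.

Next, $c\ge g^4/32$, so Equation 4.1 holds for some $L=O(g^{-4}\ln^2(2/g))$. Then $\Lambda=O(g^{-4}\ln^3(2/g))$, and
$$\Lambda\ln(2eL\Gamma)=O\big(g^{-5}\ln^5(2/g)\big)=O(g^{-6}).$$
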